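# The Exact Price of Anarchy of Small-Cell Competition with Unlicensed Access

Claude

*Autonomous unpublished manuscript*

**Abstract.** Providers that divide licensed bandwidth between macro- and small-cells next to a free WiFi network generally fail to maximize social welfare. We determine how large the loss can be. We allow any number of cell tiers and any WiFi capacities. We assume that providers share a technology, that per-unit prices clear the market, and that the users of each tier share a utility $u$ with $ru'(r)$ nondecreasing and concave. For two or more providers we find the exact price of anarchy, and it depends on the distribution of licensed spectrum only through the largest share $\sigma$. It equals the constant $\Lambda\approx1.2863$ for all $\sigma$ up to about $0.837$, and diverges logarithmically as $\sigma\to1$. Thus one rival holding a sixth of the spectrum secures the same worst-case efficiency, 77.7%, as arbitrarily many equal competitors. When identical providers instead invest in capacity at convex cost, the price of anarchy for net welfare is exactly 2.

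## I. Introduction

A spectrum regulator decides how much bandwidth is unlicensed and how concentrated the licenses may be. Service providers (SPs) then decide how the licensed bandwidth is used. Free access draws users away from small-cells that would be worth supplying, and market power lets an SP keep some services scarce. The regulator would like to know what these distortions can cost without having to know user demand.

Chen, Berry, Honig and Subramanian [1] introduced a model containing both effects. SPs split their bandwidth between macro- and small-cells and charge per unit rate, while fixed users may share a WiFi band for free. For $\alpha$-fair utilities they showed that the equilibrium is unique and is generally inefficient, even with infinitely many SPs. They did not bound the inefficiency, and they left investment open.

We compute the *price of anarchy*, the worst ratio of optimal to equilibrium welfare. We keep the common technology and the market-clearing prices of [1]. We allow any number of tiers, each with identical users whose utility has nondecreasing concave per-user revenue. The main results are as follows.

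1. *Exact price of anarchy:* For any holdings of $N\ge2$ SPs with largest share $\sigma$, the price of anarchy is
$$\max\Big\{\Lambda,\ \max_{x\ge1}\frac{1+\ln x}{1+(1-\sigma)x(x-1)}\Big\},\qquad \Lambda\approx1.2863 .$$
The worst case already occurs with two tiers and a single utility function.

2. *A threshold for concentration:* The second term matters only when $\sigma$ exceeds about $0.837$. Below that level, tighter spectrum caps and additional competitors do not improve the guarantee.

3. *The licensed/unlicensed split:* Suppose no SP holds more than $5/6$ of the licensed bandwidth. A regulator that picks the split a social planner would pick then obtains at least 77.7% of the planner's welfare.

4. *Investment:* If $N\ge2$ identical SPs buy capacity at convex cost, every pure equilibrium keeps half of the optimal net welfare. This is tight for each $N$.

The closest work is [1] and its companions. Without unlicensed access, equilibria under a common $\alpha$-fair utility are efficient [2], [3]. Conditions on per-user revenue like ours come from that line of work. Losses from mandated small-cell bandwidth, and small-cell investment, are studied in [4]. In a model with congestion costs, Nguyen et al. [5] show that unlicensed spectrum can lower welfare, and they quantify the drop for one incumbent with linear congestion. Mekonnen [6] obtains related comparative statics for firms facing a free, rationed public option.

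Our game is a multi-market Cournot game with fixed endowments. Equal endowments are treated in [7]. Efficiency bounds for Cournot competition appear in [8] for convex demand and in [9] for networks with affine demand. Those bounds measure welfare by the area under the demand curve facing the firms. That area misses the loss considered here, because each user who leaves WiFi benefits those who stay. Proving a global bound one resource at a time, and matching it on two resources, is a method we take from selfish routing [10]. The new steps are a sharp inequality for a tier with free access, and a multiplier that accounts for where the smaller SPs put their bandwidth.

Section II gives the model and Section III describes equilibria. Section IV contains the main theorem, Section V its consequences for regulation, and Section VI the result on investment. Section VII concludes. Proofs are in the appendices.

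## II. System Model

### A. Network Model

There are $N\ge2$ SPs, and SP $i$ holds bandwidth $B_i>0$. Let $B=\sum_iB_i$ and $\sigma=\max_iB_i/B$. There are $J$ tiers. Tier $j$ has spectral efficiency $\lambda_j>0$ for every SP and serves its own class of non-atomic users, of mass $N_j>0$. That class also has a WiFi network of capacity $C_j\ge0$.

The network of [1] has a macro tier for mobile users, who have no WiFi, and a small-cell tier for fixed users. There, fixed users may also join macro-cells. Proposition 1 covers that option.

### B. Market Model

Each user takes one service. WiFi is free and is shared equally by those who choose it. Licensed service is sold per unit rate at the price that clears the market. For $\alpha$-fair utilities this is the price equilibrium of [1, Theorem 5], and we adopt it as the pricing rule throughout.

### C. User Optimization

A user facing price $p$ maximizes $u(r)-pr$ over the rate $r$. The users of class $j$ share a utility $u_j\in\mathcal U$. The class $\mathcal U$ consists of the continuous nonlinear functions on $[0,\infty)$ with $u(0)=0$ that are $C^2$ on $(0,\infty)$, have $u'>0$, and whose per-user revenue
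$$g(r)=ru'(r)$$
is nondecreasing and concave. It contains $r^{1-\alpha}/(1-\alpha)$ for $0<\alpha<1$, $\ln(1+r)$, and positive combinations of these.

For $u\in\mathcal U$ we have $g(0^+)=0$. Hence $\delta(r)=g(r)-rg'(r)=-r^2u''(r)$ is nonnegative and nondecreasing, and $u$ is concave. A user who buys rate $r$ has net payoff $u(r)-g(r)=\int_0^r\delta(t)\,dt/t$, which tends to infinity with $r$.

### D. Service Provider Optimization

We measure rate in units of bandwidth by replacing $u_j(r)$ with $N_ju_j(\lambda_jr/N_j)$ and putting $c_j=C_j/\lambda_j$. This preserves $\mathcal U$ and makes all masses and efficiencies equal to one.

SP $i$ chooses $q_{ij}\ge0$ with $\sum_jq_{ij}=B_i$. Its revenue is $\sum_jq_{ij}p_j(Q_j)$, where $Q_j=\sum_iq_{ij}$ and $p_j$ is the clearing price. An *equilibrium* is a pure Nash equilibrium of this game.

Social welfare $\mathrm{SW}$ is the total utility of the users. A planner, taking the WiFi capacities as given, equalizes rates within each class by assigning users in proportion to capacity. The optimal welfare is therefore
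$$\mathrm{SW}^{\rm opt}=\max\Big\{\sum_ju_j(c_j+y_j):\ y\ge0,\ \sum_jy_j=B\Big\}.$$

## III. User Association and Equilibrium

Fix a tier and drop its index. Let $k$ be the fraction of users on licensed service and $R$ their rate. Let $\rho$ be the WiFi rate and $v$ the common net payoff. If $c>0$, market clearing means
$$Q=kR,\qquad c=(1-k)\rho,\qquad p=u'(R),\qquad v=u(R)-g(R)=u(\rho).\tag{1}$$
Starting from $\rho=c$, the quantities $\rho$, $k$ and $Q$ increase with $R$, so (1) has exactly one solution for each $Q\ge0$. If $c=0$, then $k=1$, $R=Q$, and the equations involving $\rho$ are dropped. In both cases the tier's welfare is $v+pQ$.

Put $D=-Qp'(Q)$ and $s_i=q_i/Q$, both taken to be zero when $Q=0$. The marginal revenue of SP $i$ in the tier is $p-s_iD$.

**Lemma 1 (Residual demand).** *For $Q>0$ let $a=\delta(R)/g(R)\in[0,1]$. If $c=0$ then $D=ap$. If $c>0$ then $a>0$ and*
$$\frac pD=\frac1a+\frac{1-k}{k}\,\frac{g(R)}{g(\rho)}.\tag{2}$$
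*In particular $0\le D\le ap\le p$. Each SP's revenue is concave in its own allocation, and an equilibrium exists.*

Now consider the two-tier network of [1], with one utility $u\in\mathcal U$ for all users and efficiencies $\lambda_S>\lambda_M=1$. Let $R_S$ and $R_M$ be the separate clearing rates, in the original units. If fixed users may join macro-cells, they do so when $R_S<R_M$. The two tiers then merge into one, with pooled users and capacity. This is called *mixed service*.

**Proposition 1 (Mixed service).** *In this network, allowing mixed service changes neither the equilibria nor the optimal welfare. Every equilibrium has $R_S>R_M$.*

## IV. Worst-Case Welfare with Competing SPs

Define
$$\Lambda=\max_{0\le t\le1,\ y\ge1}\frac{1+\ln y}{t+(y-t)e^{-t}},\qquad
\phi(\sigma)=\max_{x\ge1}\frac{1+\ln x}{1+(1-\sigma)x(x-1)}.\tag{3}$$
Numerically $\Lambda\approx1.2863$. The proofs use only (3) and the bounds $9/7<\Lambda\le e$. The lower bound follows by taking $t=\ln1.8$ and $y=1.4$, and the upper bound from $1+\ln y\le y$.

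**Theorem 1 (Price of anarchy).** *Fix $N\ge2$ and the shares $B_i/B$, the largest being $\sigma$. Over all games of Section II with these shares, and all their equilibria,*
$$\sup\frac{\mathrm{SW}^{\rm opt}}{\mathrm{SW}}=\max\{\Lambda,\phi(\sigma)\}.$$
*The supremum is the same over the two-tier networks of Proposition 1. As $\sigma\to1$, $\phi(\sigma)\sim\frac12\ln\frac1{1-\sigma}$.*

The two terms cross at $\sigma^*\approx0.8372$.

| Largest share $\sigma$ | at most $\sigma^*$ | 0.90 | 0.95 | 0.99 |
|---|---|---|---|---|
| Price of anarchy | 1.286 | 1.415 | 1.621 | 2.175 |

Both terms are approached by utilities that are linear at low rates and logarithmic at high rates. The term $\Lambda$ is due to free access. WiFi holds the small-cell price so low that every SP abandons small-cells, however many SPs there are. The term $\phi$ is due to market power. The largest SP keeps small-cell capacity scarce, and its rivals have too little bandwidth to replace it. For $\alpha$-fair utilities the theorem gives an upper bound, which we do not claim is tight within that family.

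The upper bound rests on the following lemma about one tier. Let
$$V(\nu)=\sup_{y\ge0}\,[u(c+y)-\nu y]$$
be the planner's surplus from the tier when bandwidth costs $\nu$. It is nonincreasing in $\nu$. Write $\ln_+=\max\{\ln,0\}$.

**Lemma 2 (Tier bounds).** *Consider a tier with finite clearing price $p$. Let $0\le d\le D$ and $m=p-d$. For $\nu>m$ put $K(\nu)=d\ln_+\frac d{\nu-m}$.*

*(a) If $d\le m$, then $V(\Lambda m)\le\Lambda(v+dQ)$.*

*(b) If $d\ge m$ and $\nu>m$, then $V(\nu)\le\Lambda v+Q[K(\nu)+m/7]$. The term $m/7$ can be dropped when $\nu\le9p/14$.*

*(c) $V(p)\le2v$, and $V(\nu)\le2v+QK(\nu)$ for $\nu>m$.*

The two distortions do not compound because of (2). When many users are on WiFi, the demand facing the SPs is very elastic and markups are small.

## V. Unlicensed Bandwidth and Spectrum Caps

**Corollary 1.** *Suppose that no SP holds more than $5/6$ of the licensed bandwidth under any of the policies being compared.*

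*1) The price of anarchy is exactly $\Lambda$.*

*2) If the regulator chooses the licensed/unlicensed split that maximizes $\mathrm{SW}^{\rm opt}$, every equilibrium attains at least $1/\Lambda$ of that maximum.*

*3) Adding WiFi capacity or licensed bandwidth cannot lower equilibrium welfare by a factor greater than $\Lambda$.*

Part 1 holds because $\phi(5/6)<9/7$ (Appendix C). Parts 2 and 3 follow from part 1 and the monotonicity of $\mathrm{SW}^{\rm opt}$ in the capacities. Part 3 limits, in this model, the paradox found in [5].

## VI. Investment

Suppose now that capacity must be built or bought. Each SP chooses $q_i$ from the same convex set $X\subseteq\mathbb R_+^J$ with $0\in X$. It pays $\Gamma(q_i)$, where $\Gamma$ is convex and $\Gamma(0)=0$. Profits and welfare, including the planner's, are net of these costs.

**Theorem 2 (Investment).** *With $N\ge2$ identical SPs, every pure equilibrium has at least half the optimal net welfare. For each $N$ the constant $1/2$ is best possible, even with one tier and linear cost.*

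## VII. Conclusion

We have found the exact worst-case efficiency of bandwidth allocation by competing SPs in the presence of free WiFi. Free access sets a floor of $\Lambda$ on the price of anarchy, which competition cannot lower. That floor is reached once about a sixth of the licensed spectrum lies outside the largest SP.

The proof uses that the SPs share a technology and that users sharing a WiFi network have the same utility. Exact bounds without these assumptions, and for investment with fixed costs, remain open.

## Appendix A: Proofs of Lemma 1 and Proposition 1

*Proof of Lemma 1.* We have $dp/dR=-\delta(R)/R^2$, which gives $D=ap$ when $c=0$. If $c>0$, then $v>0$ and so $\delta(R)>0$. Differentiating (1) gives
$$\frac{d\rho}{dR}=\frac{\rho\,\delta(R)}{R\,g(\rho)},\qquad\frac{dQ}{dR}=k+\frac{(1-k)\delta(R)}{g(\rho)},$$
and (2) follows.

Put $\Delta=RD$. Either $\Delta=\delta(R)$ or $1/\Delta=1/\delta(R)+(1-k)/(kg(\rho))$. So $\Delta\le\delta(R)$, and $\Delta$ is nondecreasing in $R$. For $R<R'$,
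$$u'(R)-u'(R')=\int_R^{R'}\frac{\delta(r)}{r^2}dr\ge\Delta(R)\Big(\frac1R-\frac1{R'}\Big)\ge\frac{\Delta(R)}R-\frac{\Delta(R')}{R'}.$$
Thus $p-D$ is nonincreasing in $Q$. Marginal revenue equals $(1-s_i)p+s_i(p-D)$. As $q_i$ grows, neither $p$ nor $p-D$ rises, and weight moves to the smaller of the two. Hence revenue is concave.

Revenue is also continuous, since $Qp(Q)\to0$ as $Q\to0$. A game with compact convex strategy sets and continuous payoffs, each concave in the player's own strategy, has an equilibrium [11]. ∎

*Proof of Proposition 1.* Since $\lambda_S>1$, the planner gains nothing by serving fixed users from macro-cells.

Consider a profile of the separate game with $R_S\le R_M$. Some SP has shares $s_S\le s_M$ with $s_M>0$. It has $s_S<1$, because it does not own all the bandwidth. By Lemma 1 its marginal revenue per unit of small-cell rate is at least
$$(1-s_S)u'(R_S)+s_Sg'(R_S)\ \ge\ (1-s_M)u'(R_M)+s_Mg'(R_M).$$
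The left side is positive, and the right side is its macro-cell marginal revenue. As $\lambda_S>1$, it gains by moving bandwidth to small-cells. When $R_S=R_M$, the same move is profitable if mixed service is allowed.

As one SP raises its small-cell bandwidth, mixed service holds on an initial interval. There its pooled capacity grows and its share of the pool is below one, so its revenue strictly increases. The two revenue formulas agree at $R_S=R_M$, where the separate solutions also solve (1) for the merged tier.

Hence equilibria of both games have $R_S>R_M$. At such a profile, concavity and the monotonicity just shown make local optimality equivalent to global optimality in both games. ∎

## Appendix B: Proof of Lemma 2

The claims are trivial if $c=Q=0$. Otherwise scale money so that $p=1$. Then $m+d=1$, $g(R)=R$, and
$$u(r)\le v+r\quad\text{for all }r\ge0.\tag{4}$$

**1. A bound for $m<\nu\le1$.** Here $d>0$, so $Q>0$. Let $w=1-\nu$, so that $0\le w<d\le a$. Put $\ell(z)=z\ln\frac z{z-w}$ for $z>w$. Then $\ell(d)=K(\nu)$. If $w=0$ then $\ell\equiv0$. If $w>0$, then
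$$\frac w{\ell(z)}=\int_0^1(1-w/z)^\xi\,d\xi,\tag{5}$$
so $\ell$ is decreasing.

Concavity of $g$ gives $u'(r)\le1-a+aR/r$. Integrate this from $R$, and note that $u(r)-\nu r$ is nondecreasing below $R$. Maximizing over $r$ yields
$$V(\nu)\le v+R\,\ell(a)+\nu c.\tag{6}$$

If $c=0$, then (4) and (6) give $V(1)\le v$ and $V(\nu)\le v+QK(\nu)$ for all $\nu>m$. This proves (b) and (c). It also proves (a), since $d\le m$ implies
$$K(9m/7)\le d\ln(7/2)\le 9d/7.\tag{7}$$

From now on $c>0$. Scale rate and money together so that also $\rho=1$. Then $c=1-k$ and $v=u(1)$. Put
$$b=u'(1)\le v,\qquad\tau=b/R\in(0,1].$$
Let $r\ge1$ and $z=g(r)$. On $[1,r]$ we have $u'(t)\le\min\{b,z/t\}$, so
$$u(r)-v\le z-b+z\ln(b/u'(r)).\tag{8}$$
Taking $r=R$ gives $b\ge e^\tau$.

**2. The source of $\Lambda$.** We claim that
$$u(r)\le\Lambda(v+r-1)\quad\text{for all }r\ge0.\tag{9}$$
For $r\le1$, concavity gives $u(r)\le v+b(r-1)\le v+r-1$, which suffices.

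Now let $r$ maximize $E=u(r)-v-\Lambda(r-1)$ over $r\ge1$. It is enough to show $E\le(\Lambda-1)b$. This is clear if $r=1$. Otherwise $u'(r)=\Lambda\le b$, and $z=g(r)=\Lambda r\ge b$. Since $g\ge z$ on $[r,z]$, (4) gives $u(r)+z\ln\Lambda\le u(z)\le v+z$. Together with (8),
$$E\le\Lambda-z\ln\Lambda,\qquad E\le\Lambda-b+z\ln(b/\Lambda).$$
The convex combination that eliminates $z$ is $E\le\Lambda-b\ln\Lambda/\ln b$. If $b\le e$, this is at most $(\Lambda-1)b$, by (3) with $t=\ln b$ and $y=b/\Lambda$. If $b>e$, the first bound gives $E/b\le\Lambda/e-\ln\Lambda$. This is at most $\Lambda-1$ by (3) with $t=1$ and $y=e/\Lambda$.

**3. Part (a) when $\Lambda m\ge1$.** Let $\nu=\Lambda m$, and let $r\in[c,R]$ maximize $u(r)-\nu r$ over $r\ge c$. We must show $u(r)\le\Lambda Z$, where $Z=v+dQ+m(r-c)$.

By (2), or trivially if $d=0$, we have $k\ge d\,(k+(1-k)/\tau)\ge d$. Hence
$$Z\ge v+r-1-d(r-r_1),\qquad r_1=1+\frac{1+k(b-1)}\tau .$$
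If $r\le r_1$, then (9) finishes the proof.

Suppose $r>r_1$. Then $u'(r)=\nu$, so $\nu r=g(r)\le b/\tau$. Also $\nu\ge1$ implies $1/\nu\le1/\Lambda+d\le1/\Lambda+k$. Therefore $\tau r_1<b(1/\Lambda+k)$, which rearranges to
$$b>\Lambda(1+\tau-k).$$
We deduce that $b+r_1>9/2$.

- If $k\le2/9$, then $b-1>\Lambda\tau$. So $b+r_1>1+\Lambda+\Lambda\tau+1/\tau\ge(1+\sqrt\Lambda)^2>9/2$.
- If $k>2/9$, use $b\ge e^\tau\ge\max\{e\tau,1+\tau\}$. Then $b+r_1\ge e\tau+1/\tau+11/9\ge2\sqrt e+11/9>9/2$.

Since $\Lambda d\le\Lambda-1$, $v\ge b$ and $\Lambda>9/7$,
$$\Lambda Z\ge v+r+(\Lambda-1)(v+r_1)-\Lambda\ge v+r\ge u(r).$$

**4. Eliminating $a$.** Let $m<\nu\le1$ and $\beta>0$. Put $\zeta=m/d$ and $H=\tau^2(\nu e^{-\tau}-\beta)_+$. We claim
$$\frac{V(\nu)-(1+\beta)v}Q\le M:=\max\{\ell(d),\ (1+\zeta\tau)\ell(1)-\beta\tau+\zeta H\}.\tag{10}$$
Let $t_0=(1-k)/(k\tau)$, so that $1/k=1+t_0\tau$. By (6) and $v\ge b\ge e^\tau$, the left side is at most
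$$(1+t_0\tau)(\ell(a)-\beta\tau)+\nu t_0\tau^2e^{-\tau}\le(1+t_0\tau)\ell(a)-\beta\tau+t_0H.$$
By (2), $t_0\le t:=1/d-1/a\in[0,\zeta]$, so we may replace $t_0$ by $t$. This proves (10) if $w=0$.

If $w>0$, regard $a$ as a function of $t\in[0,\zeta]$. By (5), $1/\ell(a)$ is increasing and concave in $t$. The factor $M+\beta\tau-tH$ is affine, nonincreasing and positive on $[0,\zeta]$. Therefore
$$\frac{M+\beta\tau-tH}{\ell(a)}-(1+t\tau)$$
is concave in $t$. By the definition of $M$, it is nonnegative at $t=0$, where $a=d$, and at $t=\zeta$, where $a=1$. This proves (10).

**5. Part (c).** By (4), $V(1)\le v+c\le2v$, which also covers $\nu\ge1$. For $m<\nu\le1$ take $\beta=1$. Then $H=0$ and $\zeta\ell(1)\le\frac md\ln\frac1m\le1$, so $M=\ell(d)$.

**6. A simpler form of (10).** Take $\beta=2/7$. From $\tau e^{-\tau}\le1/e$ and $\tau^2\ge\tau-1/4$,
$$H\le\frac{1-\tau}{14}+\tau\Big(\frac\nu e-\frac3{14}\Big)_+ .$$
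The resulting bound is affine in $\tau\in[0,1]$. So for $m<\nu\le1$,
$$V(\nu)\le\Lambda v+Q\max\{\ell(d),Y_0,Y_1\},\tag{11}$$
where
$$Y_0=\ell(1)+\frac\zeta{14},\qquad Y_1=\frac{\ell(1)}d-\frac27+\zeta\Big(\frac\nu e-\frac3{14}\Big)_+ .$$

**7. Part (a) when $\Lambda m<1$.** Now $1/2\le m<7/9$. Apply (11) at $\nu=9m/7\le\Lambda m$. By (7), it remains to show that $Y_0,Y_1\le9d/7$. We have
$$Y_0-\frac{9d}7=-\ln\frac{9m}7+\frac m{14(1-m)}-\frac{9(1-m)}7,$$
$$d\Big(Y_1-\frac{9d}7\Big)=-\ln\frac{9m}7+m\Big(\frac{9m}{7e}-\frac3{14}\Big)-\frac{(1-m)(11-9m)}7 .$$
The first expression is convex in $m$. So is the second, whose second derivative is $m^{-2}-\frac{18}7(1-1/e)>1.65-1.63$. At $m=1/2$ they are below $-0.12$ and $-0.01$. At $m=7/9$ they are below $-0.03$ and $-0.007$. So both are negative throughout.

**8. Part (b).** Now $d\ge1/2$ and $\zeta\le1$. Since $V$ is nonincreasing, we may assume $\nu\le1$. Differentiation shows that $\ell(1)/d-\ell(d)$ is largest over $w\in[0,d)$ at $w=d/(1+d)$. Hence
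$$\frac{\ell(1)}d-\ell(d)\le\frac{\ln(1+d)}d-d\ln\Big(1+\frac1d\Big)\le2\ln\frac32-\frac12\ln3<\frac27-0.024,\tag{12}$$
because the middle expression decreases in $d$.

Clearly $Y_0\le\ell(d)+\zeta/14$. The same bound holds for $Y_1$. If $\nu\le2e/7$, it follows from (12). If $\nu\ge2e/7$, write
$$Y_1=Y_0+\zeta\Big(\ln\frac1\nu+\frac\nu e-\frac27\Big)-\frac27 .$$
The bracket decreases in $\nu$, so it is at most $\ln\frac7{2e}<\frac27$, and $Y_1\le Y_0$. As $\zeta/14\le m/7$, (11) gives the first claim.

Finally let $\nu\le9/14$. Then $\nu/e-3/14<0.023$, so $Y_1\le\ell(d)$ by (12). Also $w\ge5/14$, so
$$\ell(d)-\ell(1)=\sum_{n\ge2}\frac{w^n}n\big((1+\zeta)^{n-1}-1\big)\ge\zeta\Big(\frac{w^2}2+\frac{2w^3}3\Big)\ge\frac\zeta{14}.$$
Thus $Y_0\le\ell(d)$ as well. ∎

## Appendix C: Proof of the Upper Bound in Theorem 1

**1. Parametrizing $\phi$.** For $x\ge1$ put
$$\gamma=\frac x{2x-1},\qquad\theta=1-\gamma,\qquad L=\ln x+\gamma,\qquad f=\frac1{Lx(2x-1)}.$$
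As $x$ grows, $L$ increases from $1$ to $\infty$ and $f$ decreases from $1$ to $0$. The convex function $y\mapsto L(1+fy(y-1))-1-\ln y$ vanishes together with its derivative at $y=x$. Hence $\phi(1-f)=L$.

This gives the asymptotics in Theorem 1. At $x=1.81$ we have $f<1/6$ and $L<9/7$, so $\phi(5/6)<9/7$.

Now choose $x$ with $L=\max\{\Lambda,\phi(\sigma)\}$. Then $L>9/7$, $x>1.8$ and $f\le1-\sigma$.

**2. Two scalar inequalities.**

**Lemma 3.** *For $P\ge2$ let $\nu(P)=L+f\theta P^2$. Then*
$$P\ln_+\frac P{\nu(P)}+\theta P\le L(P-1).\tag{13}$$
*If $P=A+\xi$ with $A\ge1$ and $1\le\xi\le2$, then*
$$A\ln_+\frac A{\nu(P)-1}+\frac17+\theta\xi\le LA.\tag{14}$$

*Proof.* Write $f\theta=he^{-2L}/(4L)$ with $h=4\gamma(1-\gamma)e^{2\gamma}$. Here $1/2<\gamma<0.7$. On that range $h$ increases with $\gamma$, so $h\ge e$. Hence $\nu(2)\ge L+e^{1-2L}/L>1.44$, since the middle expression increases for $L\ge9/7$.

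If $P\le\nu(P)$, then (13) follows from $\theta<1/2$ and $L>1$. Otherwise $t=L/P$ lies in $(0,t_1]$, where $t_1=\min\{1,L/2\}$. Inequality (13) then reads
$$G(t):=\ln(t+Lf\theta/t)-t\ge\theta-L.$$
The sign of $G'$ is that of $t^2(1-t)/(1+t)-Lf\theta$. This function increases up to $(\sqrt5-1)/2$ and then decreases. It vanishes at $t^*=1/(2x-1)<0.4$. So the minimum of $G$ on $(0,t_1]$ is at $t^*$ or $t_1$.

- Substitution gives $G(t^*)=\theta-L$.
- If $L\ge2$, then $G(1)\ge-1\ge\theta-L$.
- If $L<2$, then $G(L/2)>\ln0.72-L/2>-0.33-L/2\ge\theta-L$. The last step holds because $L/2-\theta$ increases for $x\ge1.8$ and exceeds $0.33$ at $x=1.8$.

If $A\le\nu(P)-1$, then (14) follows from $1/7+2\theta<L$. Otherwise (14) reads
$$Ae^{(1/7+\theta\xi)/A}\le e^L(\nu(P)-1).$$
As $A\ge1$, the left side is at most $A-1+e^{1/7+\theta\xi}$. By convexity in $\xi$ this is at most $P-\omega$, where
$$\omega=\min\{2-e^{1/7+\theta},\ 3-e^{1/7+2\theta}\}.$$
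Minimizing a quadratic in $P$ shows that the right side is at least $P+e^L(L-1-L/h)$. So it suffices that
$$T:=L(1-1/h)-1+\omega e^{-L}\ge0.$$
On the range in question $T$ increases in each of $L$, $h$ and $\omega$. The following lower bounds cover all cases.

| Range | $L\ge$ | $h\ge$ | $\omega\ge$ | $T\ge$ |
|---|---|---|---|---|
| $x\le2$ | $9/7$ | 3.37 | 0.39 | 0.01 |
| $2\le x\le3$ | 1.3598 | 3.187 | 0.279 | 0.004 |
| $x\ge3$ | 1.6986 | 2.718 | $-0.136$ | 0.04 |

This proves the lemma. ∎

**3. Equilibrium conditions.** Fix an equilibrium, and let $\mu_i$ be the largest marginal revenue of SP $i$ over the tiers. It is attained in every tier that SP $i$ supplies, so it is finite. It is positive, because $p-s_iD>0$ in any tier supplied by a rival.

Relabel the SPs and scale money so that $1=\mu_1\le\mu_2\le\cdots$. A tier with $Q=0$ has $p\le1$. A tier with $Q>0$ has $p\ge1$ and $s_iD=(p-\mu_i)_+$ for every $i$. Therefore
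$$D=p-1+F(p),\qquad(1-s_1)D=F(p),\qquad F(p):=\sum_{i\ge2}(p-\mu_i)_+ .\tag{15}$$

We will find $\eta\ge0$ such that, with $\nu=L+f\eta$, every tier satisfies
$$V(\nu)\le L\,[v+(p-1)Q]-\eta(1-s_1)Q.\tag{16}$$
This suffices. Summing (16) and using $B-B_1\ge(1-\sigma)B\ge fB$,
$$\mathrm{SW}^{\rm opt}\le\sum_jV_j(\nu)+\nu B\le L\cdot\mathrm{SW}+\eta\,[fB-(B-B_1)]\le L\cdot\mathrm{SW}.$$

Tiers with $Q=0$ satisfy (16) by Lemma 2(a) with $d=0$. For a tier with $Q>0$ and $p\le2$, Lemma 2(a) with $d=p-1$ gives
$$V(\Lambda)\le\Lambda[v+(p-1)Q].\tag{17}$$

**4. The case $\mu_2\le2$.** Take $\eta=0$. By (17), only tiers with $p>2$ remain. For these, (15) gives $2p-3\le D\le p$, so $p\le3$.

Apply Lemma 2(b) with $d=2p-3$ and $m=3-p$, at the argument $9/7\le9p/14$. It gives $V(L)\le\Lambda v+QK(9/7)$. The quantity $K(9/7)$ is convex in $p$. It equals $\ln\frac72<\frac97$ at $p=2$, and $3\ln\frac73<\frac{18}7$ at $p=3$. So it is at most $L(p-1)$, and (16) holds.

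**5. The case $\mu_2>2$.** Let $P>\mu_2$ solve $F(P)=1$. Since $D\le p$, (15) shows that every tier has $p\le P$. Take $\eta=\theta P^2$, so that $\nu=\nu(P)$.

A supplied tier with $p\le\mu_2$ has $s_1=1$. If $p\le2$, then (17) gives (16). If $2<p\le\mu_2$, apply Lemma 2(b) with $d=p-1$, at the argument $\nu(p)\le\nu$. Then (14) with $A=p-1$ and $\xi=1$ gives (16).

Now let $p>\mu_2$. Take $d=D$, so that $m=1-F(p)\in[0,1)$. If $m>0$, put $\xi=1+(P-p)/m$. If $m=0$, then $p=P$, and we put $\xi=1$. Let $A=P-\xi$.

The slope of $F$ beyond $\mu_2$ is at least one, so $1\le\xi\le2$. Convexity of $F$ gives $\xi\le1+P-\mu_2$, so $A\ge\mu_2-1>1$. Moreover
$$(d,m)=(1-m)\,(P,0)+m\,(A,1),$$
and in particular $d>1\ge m$. The function
$$\Psi(d,m)=d\ln_+\frac d{\nu-m}+\frac m7-L(d+m-1)$$
is jointly convex. Lemma 3 says that $\Psi(P,0)\le-\theta P$ and $\Psi(A,1)\le-\theta\xi$. Hence
$$\Psi(d,m)\le-\theta\,[(1-m)P+m\xi].$$
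Since $(1-m)P\le d=P-m\xi$, (15) gives
$$P^2(1-s_1)=\frac{(1-m)P^2}d=(1-m)P+\frac{(1-m)P}d\,m\xi\le(1-m)P+m\xi .$$
So $\Psi(d,m)\le-\eta(1-s_1)$, and Lemma 2(b) gives (16). ∎

## Appendix D: Proof of the Lower Bound in Theorem 1

Let $g_\varepsilon$ be $C^1$, concave and nondecreasing, and equal to $\min\{r,1\}$ outside $(1-\varepsilon,1+\varepsilon)$. Let $u_\varepsilon\in\mathcal U$ be the corresponding utility. As $\varepsilon\to0$ it converges uniformly to the function equal to $r$ on $[0,1]$ and to $1+\ln r$ beyond.

We use the two-tier network in its original units, with utility $u_\varepsilon$ for everyone and a unit mass of fixed users. The mass of mobile users is so large that their rate is always below $1-\varepsilon$. Macro-cell bandwidth then has price, marginal revenue and marginal utility equal to one. By Lemma 1, first-order conditions suffice for equilibrium. By Proposition 1, mixed service makes no difference.

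**1. Free access.** Fix $0<t<1$ and $y\ge1$, and let the WiFi capacity be $t$. Let $\bar R$ solve $u_\varepsilon(\bar R)-g_\varepsilon(\bar R)=u_\varepsilon(t)$. Then $\bar R\to e^t$, so $\bar R>1+\varepsilon$ for small $\varepsilon$. Set $\lambda_S=\bar R$ and $B=(y-t)/\bar R$, with the prescribed shares.

The first unit of small-cell bandwidth earns $\lambda_Su_\varepsilon'(\bar R)=1$. So it is an equilibrium for all SPs to use macro-cells only. Its welfare tends to $t+(y-t)e^{-t}$. Putting all bandwidth in small-cells gives $u_\varepsilon(y)\to1+\ln y$. By (3), the ratio can be made arbitrarily close to $\Lambda$.

**2. Market power.** Suppose $\phi(\sigma)>\Lambda$, and take $x$ as in Appendix C, so that $f=1-\sigma$. Put $P=1/(fx)=L(2x-1)>2$ and $R=1+\varepsilon$. Let there be no WiFi, and set $\lambda_S=PR$ and $B=x/P$.

The rivals of the largest SP hold $fB=1/P^2$ in total, and they put all of it in small-cells. The largest SP brings the small-cell total to $1/P$ and puts the rest in macro-cells. Fixed users then receive rate $R$. Per unit of bandwidth, the small-cell tier has $p=D=P$.

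The largest SP has small-cell share $1-1/P$, so its marginal revenue is one in both tiers. Each rival has small-cell marginal revenue at least $P-1>1$. So this is an equilibrium. Its welfare tends to $1+(x-1)/P=1+fx(x-1)$, while the planner can obtain $u_\varepsilon(xR)\to1+\ln x$. The ratio of these limits is $\phi(\sigma)$. ∎

## Appendix E: Proof of Theorem 2

Fix an equilibrium. A tier with $c=Q=0$ and $u'(0^+)=\infty$ cannot be supplied by any point of $X$, since a small move toward such a point would be profitable. Discard such tiers.

Let $\nu_i$ be the vector of marginal revenues of SP $i$. By optimality and the convexity of $\Gamma$, $q_i$ maximizes $\nu_i\cdot q-\Gamma(q)$ over $X$. Hence $(\nu_i-\nu_{i'})\cdot(q_i-q_{i'})\ge0$ for all $i,i'$. The $j$th term of this product is $-D_jQ_j(s_{ij}-s_{i'j})^2$, so every term vanishes. All SPs therefore have the same marginal revenues $\bar\nu_j=p_j-D_j/N$.

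Let $\pi=\max_{q\in X}[\bar\nu\cdot q-\Gamma(q)]\ge0$. For net welfare,
$$\mathrm{SW}=\sum_j\Big(v_j+\frac{D_jQ_j}N\Big)+N\pi,\qquad\mathrm{SW}^{\rm opt}\le\sum_jV_j(\bar\nu_j)+N\pi .$$
Lemma 2(c) with $d=D_j$ gives
$$V_j(\bar\nu_j)\le2v_j+D_jQ_j\ln\frac N{N-1}\le2\Big(v_j+\frac{D_jQ_j}N\Big).$$
So $\mathrm{SW}^{\rm opt}\le2\,\mathrm{SW}$.

For tightness, take one tier with utility $u_\varepsilon$ and WiFi capacity $t<1-\varepsilon$. Let $X=\mathbb R_+$ and $\Gamma(q)=p(0)q$. Since $p(Q)\le p(0)$, it is an equilibrium for no SP to invest, and welfare is then $t$. The planner obtains $V(p(0))=t+p(0)t$. As $\varepsilon\to0$, $p(0)\to e^{-t}$. Letting $t\to0$ afterwards, the ratio tends to $2$. ∎
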